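\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}

\title[A Direct Convergence Proof for Mirror Descent]
{A Direct Convergence Proof for Mirror Descent in Deterministic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Feng and Lu that mirror descent for
convex deterministic control problems converges at rate $O(1/n)$, and
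geometrically when the control is regularized. The proof differentiates one
function of time, built from the current adjoint and three state trajectories,
and completes a square. The resulting inequality, added to the optimality
condition of the mirror step, gives both rates by a single induction. No first
variation formula is needed, and neither the state nor the adjoint requires an a
priori bound or a stability estimate. The argument allows every step size
allowed by the original theorem and uses fewer hypotheses. A linear-quadratic
example shows what is gained.
\end{abstract}

\maketitle

\section{Introduction}

Many algorithms for optimal control repeat the same cycle: integrate the state
forward, integrate the adjoint backward, and use the Hamiltonian to improve the
control at each time. The method of successive approximations
\cite{chernousko1982} is the prototype. Its convergence is delicate, because a
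change of control also moves the trajectory along which the Hamiltonian was
evaluated.

Feng and Lu \cite{feng2026} analyze an explicit method of this kind for the cost
\[
J^\tau(u)=\int_0^T\bigl(f_t(x_t,u_t)+\tau h(u_t)\bigr)\dd t+g(x_T).
\]
Their update is a mirror step of size $1/\lambda$ in the geometry of $h$. Their
main result \cite[Theorem~5]{feng2026} assumes a concave Hamiltonian, a convex
terminal cost and a sufficiently large $\lambda$. It bounds the error in the cost
by $O(1/n)$ for $\tau=0$ and by a geometric sequence for $\tau>0$. The proof
passes through a priori bounds, a first variation formula, stability of the state
and of the adjoint, relative smoothness, energy dissipation and relative
convexity. Gr\"onwall's inequality is applied seven times.

Here we replace this chain by one computation. Let $x$ and $p$ be the state and
adjoint of the current control, $\bar x$ the state of the next control, and $x'$
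the state of an arbitrary competitor. We differentiate
\[
V_t=p_t\cdot(x'_t-\bar x_t)+\tfrac12(k_t-1)\,|\bar x_t-x_t|^2,
\]
where $k$ is an explicit decreasing weight. The adjoint term cancels the
first-order effect of moving the state. The quadratic term absorbs the
second-order effect at the instant it occurs, so the size of $\bar x-x$ never has
to be estimated. This is possible with a scalar weight because the state part of
the Taylor error of $f$ and the derivative of $\frac12|\bar x-x|^2$ have the same
upper bound. One integration in time then compares the next control directly with
the competitor.

Section~\ref{sec:formulation} states the problem and the regularity hypotheses.
Section~\ref{sec:mirror} describes the algorithm and the optimality condition of
its update. Section~\ref{sec:three} contains the computation just outlined, and
Section~\ref{sec:rates} deduces the rates and compares the step size condition
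with that of \cite{feng2026}. Section~\ref{sec:example} treats a linear-quadratic
example. A routine continuity statement is checked in Appendix~\ref{sec:app}.

\subsection*{Related work}

The analysis in \cite{feng2026} is modeled on that of Kerimkulov, \v{S}i\v{s}ka,
Szpruch and Zhang \cite{kerimkulov2025} for stochastic problems with
measure-valued controls. The closest later work is by Frikha and Haouas
\cite{frikha2026}, on mean-field control. They express the first-order remainder
of the cost by an exact identity \cite[Proposition~2.2]{frikha2026}. For affine
dynamics this yields relative smoothness without comparing two adjoints, and it
allows quadratic costs. They also point out that convexity of the Hamiltonian for
every value of the adjoint (concavity, in our sign convention) forces the dynamics
to be affine \cite[Remark~2.3]{frikha2026}. We use this observation and include
its one-line proof.

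Carried over to deterministic control, the route of \cite{frikha2026} is the
shortest earlier one that we know. It consists of the identity, a stability
estimate for the state, upper and lower bounds on the remainder, and then the
dissipation and three-point arguments of \cite{kerimkulov2025}. Our saving over
this route is smaller than over \cite{feng2026}. The identity, the stability
estimate and the two bounds are replaced by the single Lemma~\ref{lem:three},
in which the weight $k$ serves as an integrating factor, and dissipation needs no
separate proof.

Both terms of $V$ have classical origins. The linear term is the one in
Mangasarian's sufficiency theorem \cite{mangasarian1966}. Adding a quadratic term
with a time-dependent weight is the device by which Krotov's method guarantees
that the cost decreases \cite{krotov1996,konnov1999}. On the optimization side,
Lemma~\ref{lem:mirror} contains the three-point inequality of Chen and Teboulle
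\cite{chen1993}. Combining it with a three-point form of the descent lemma follows
Bauschke, Bolte and Teboulle \cite{bauschke2017}, and the bound that covers
$\tau=0$ and $\tau>0$ together is that of Lu, Freund and Nesterov
\cite[Theorem~3.1]{lu2018} in finite dimensions.

What we add is the use of the linear and quadratic terms on two different pairs of
trajectories, with a weight accurate enough to reach the full range of step sizes
in \cite{feng2026}. No result of the papers above is assumed in the proofs.

\begin{notation}
We write $|\cdot|$ for Euclidean norms and for the operator norms they induce, and
$\|\cdot\|_{L^2}$ for the $L^2$ norm on $[0,T]$. Time is written as a subscript.
\end{notation}

\section{Problem Formulation}\label{sec:formulation}

Fix $T>0$, $\tau\ge0$, $x_0\in\R^d$ and a set $U\subset\R^m$. Each control
$u\in\cU:=C([0,T];U)$ drives a state that starts at $x_0$ and solves
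\begin{equation}\label{eq:state}
\dot x_t=b_t(x_t,u_t).
\end{equation}
The aim is to minimize over $\cU$ the cost
\[
J^\tau(u):=J^0(u)+\tau\int_0^T h(u_t)\dd t,
\qquad
J^0(u):=\int_0^T f_t(x_t,u_t)\dd t+g(x_T).
\]

\begin{assump}\label{ass:reg}
There are constants $M>0$ and $M_{b,uu},M_{f,uu}\ge0$ for which the following
hold, with all inequalities required for all values of the arguments.
\begin{enumerate}
\item The set $U$ is closed, convex and not empty.
\item The drift $b$ and the running cost $f$ are continuous on
$[0,T]\times\R^d\times U$, and
\[
|b_t(x,u)-b_t(x',u')|\le M(|x-x'|+|u-u'|).
\]
\item Each $\varphi\in\{b,f\}$ is of class $C^2$ in $(x,u)$, with
\[
|\nabla_x\varphi_t(x,u)-\nabla_x\varphi_t(x',u')|\le M(|x-x'|+|u-u'|),
\qquad
|\nabla^2_{uu}\varphi_t(x,u)|\le M_{\varphi,uu}.
\]
\item The functions $g:\R^d\to\R$ and $h:U\to\R$ are of class $C^1$, and
$\nabla g$ is $M$-Lipschitz.
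\end{enumerate}
\end{assump}

\begin{remark}
These conditions are among the standing hypotheses of \cite{feng2026}, with the
same constants. That paper also asks that $f$ and $g$ be $M$-Lipschitz, that
$b_t(0,u)$, $f_t(0,u)$ and $g(0)$ be bounded by $M$, and that an optimal control
exist. We do not use these further conditions.
\end{remark}

\section{Adjoint Equation and Bregman Mirror Descent}\label{sec:mirror}

\subsection{The adjoint equation}

The Hamiltonian with parameter $\tau$ is
\[
\cH^\tau_t(x,p,u):=p\cdot b_t(x,u)-f_t(x,u)-\tau h(u).
\]
To a control $u\in\cU$ with state $x$ we attach the solution $p$ of
\begin{equation}\label{eq:adjoint}
\dot p_t=-\nabla_x\cH^0_t(x_t,p_t,u_t),\qquad p_T=-\nabla g(x_T),
\end{equation}
and we abbreviate
\[
a^u_t:=\nabla_u\cH^0_t(x_t,p_t,u_t).
\]
The gradients of $b$ and $f$ are jointly continuous in $(t,x,u)$; see
Appendix~\ref{sec:app}. Since \eqref{eq:state} is globally Lipschitz in $x$ and
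\eqref{eq:adjoint} is linear in $p$, the Picard--Lindel\"of theorem gives unique
$C^1$ solutions on $[0,T]$. In particular $a^u$ is continuous.

\subsection{The mirror step}

The Bregman divergence of $h$ between points of $U$, and its integral along
controls, are
\[
D_h(v\mid u):=h(v)-h(u)-\nabla h(u)\cdot(v-u),
\qquad
\cD_h(v\mid u):=\int_0^T D_h(v_t\mid u_t)\dd t.
\]
The integral is finite for all $u,v\in\cU$, since its integrand is continuous.

\begin{assump}[Uniform convexity]\label{ass:h}
For some $\sigma_h>0$, we have $D_h(v\mid u)\ge\frac{\sigma_h}{2}|v-u|^2$ on
$U\times U$.
\end{assump}

\begin{algorithm}[H]
\caption{The mirror descent method of \cite{feng2026}}\label{alg:md}
\begin{algorithmic}[1]
\STATE Choose $\lambda>0$ and $u^0\in\cU$.
\FOR{$n=0,1,2,\dots$}
\STATE Find the state $x^n$ and the adjoint $p^n$ of $u^n$ from \eqref{eq:state}
and \eqref{eq:adjoint}.
\STATE At each time $t$, let $u^{n+1}_t$ maximize over $v\in U$ the function
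\[
\Phi_t(v):=\nabla_u\cH^\tau_t(x^n_t,p^n_t,u^n_t)\cdot(v-u^n_t)
-\lambda D_h(v\mid u^n_t).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma is standard; compare \cite[Lemmas~3 and~6]{feng2026}.

\begin{lemma}[Mirror step]\label{lem:mirror}
Let Assumptions~\ref{ass:reg} and~\ref{ass:h} hold, and suppose $u:=u^n\in\cU$.
Then $\bar u:=u^{n+1}$ is uniquely defined and belongs to $\cU$, and for every
$v\in\cU$,
\begin{multline}\label{eq:mirror}
\int_0^T\Bigl(a^u_t\cdot(v_t-\bar u_t)+\tau h(\bar u_t)-\tau h(v_t)\Bigr)\dd t
+(\lambda-\tau)\cD_h(\bar u\mid u)\\
\le(\lambda-\tau)\cD_h(v\mid u)-\lambda\cD_h(v\mid\bar u).
\end{multline}
\end{lemma}

\begin{proof}
For $w\in U$, the definition of $D_h$ gives
\begin{equation}\label{eq:Phi}
\Phi_t(w)=a^u_t\cdot(w-u_t)-\tau\bigl(h(w)-h(u_t)\bigr)
-(\lambda-\tau)D_h(w\mid u_t).
\end{equation}
Up to a term independent of $w$, this is $\eta_t\cdot w-\lambda h(w)$, where
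$\eta_t:=a^u_t+(\lambda-\tau)\nabla h(u_t)$. As $h$ grows at least quadratically
and $U$ is closed, a maximizer $\bar u_t$ exists. First-order optimality on the
convex set $U$ gives
\begin{equation}\label{eq:growth}
\Phi_t(w)-\Phi_t(\bar u_t)+\lambda D_h(w\mid\bar u_t)
=\nabla\Phi_t(\bar u_t)\cdot(w-\bar u_t)\le0,
\end{equation}
so the maximizer is unique. Take $w=\bar u_s$ in \eqref{eq:growth} and add the
same inequality with $s$ and $t$ exchanged. This gives
$\lambda\sigma_h|\bar u_t-\bar u_s|^2\le(\eta_t-\eta_s)\cdot(\bar u_t-\bar u_s)$,
so $\bar u$ inherits the continuity of $\eta$. Finally, \eqref{eq:mirror} is the
integral of \eqref{eq:growth} with $w=v_t$ and $\Phi_t$ written as in
\eqref{eq:Phi}.
\end{proof}

\section{Three-Control Inequality}\label{sec:three}

We now compare the costs of two controls by means of the adjoint of a third. The
structural hypothesis is the same as in \cite{feng2026}.

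\begin{assump}[Convexity]\label{ass:convex}
The function $g$ is convex, and $\cH^0_t(\cdot,p,\cdot)$ is concave on
$\R^d\times U$ for all $(t,p)\in[0,T]\times\R^d$.
\end{assump}

\begin{lemma}[Three-control inequality]\label{lem:three}
Let Assumptions~\ref{ass:reg} and~\ref{ass:convex} hold, and set
\begin{equation}\label{eq:K}
K:=M_{f,uu}+M^2(M+1)Te^{2MT}.
\end{equation}
Then any three controls $u,\bar u,v\in\cU$ satisfy
\begin{equation}\label{eq:three}
J^0(\bar u)-J^0(v)\le\int_0^T a^u_t\cdot(v_t-\bar u_t)\dd t
+\frac K2\|\bar u-u\|_{L^2}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x,\bar x,x'$ be the states of $u,\bar u,v$, and let $p$ be the adjoint of
$u$. Put $\delta x:=\bar x-x$ and $\delta u:=\bar u-u$, and define for $0<t\le T$
\[
V_t:=p_t\cdot(x'_t-\bar x_t)+\frac{k_t-1}{2}|\delta x_t|^2,
\qquad
k_t:=(M+1)\frac Tt\,e^{2M(T-t)}.
\]
In the first two steps we fix $t$ and drop it from the subscripts. We write
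$z=(x,u)$, $\bar z=(\bar x,\bar u)$, $z'=(x',v)$ and
$\cH=\cH^0_t(\cdot,p_t,\cdot)$, so that $\nabla\cH(z)=(-\dot p,a^u)$.

\smallskip\noindent
\textit{Step 1: The linear term.}
For $\varphi=b,f$, let
$R_\varphi:=\varphi(\bar z)-\varphi(z)-\nabla\varphi(z)(\bar z-z)$.
Assumption~\ref{ass:convex} gives $\pi\cdot R_b\le R_f$ for every $\pi\in\R^d$,
which forces $R_b=0$. For $f$, we move the two variables one at a time:
\begin{equation}\label{eq:split}
\begin{aligned}
R_f&=\bigl[f(\bar x,\bar u)-f(x,\bar u)-\nabla_xf(z)\cdot\delta x\bigr]
+\bigl[f(x,\bar u)-f(x,u)-\nabla_uf(z)\cdot\delta u\bigr]\\
&\le M|\delta x|\bigl(|\delta x|+|\delta u|\bigr)
+\frac{M_{f,uu}}2|\delta u|^2=:E,
\end{aligned}
\end{equation}
by the mean value theorem for the first bracket and Taylor's theorem for the
second. Thus $\cH(\bar z)$ lies at most $E$ below the tangent plane of $\cH$ at
$z$, while by concavity $\cH(z')$ does not lie above that plane. Subtracting,
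\[
\cH(z')-\cH(\bar z)\le-\dot p\cdot(x'-\bar x)+a^u\cdot(v-\bar u)+E.
\]
By \eqref{eq:state}, the left side equals
$p\cdot\frac{\mathrm d}{\mathrm dt}(x'-\bar x)+f(\bar z)-f(z')$. Hence
\begin{equation}\label{eq:linear}
f(\bar z)-f(z')+\frac{\mathrm d}{\mathrm dt}\bigl[p\cdot(x'-\bar x)\bigr]
\le a^u\cdot(v-\bar u)+E.
\end{equation}

\smallskip\noindent
\textit{Step 2: The quadratic term.}
The Lipschitz condition on $b$ gives
$\frac{\mathrm d}{\mathrm dt}\frac12|\delta x|^2
\le M|\delta x|(|\delta x|+|\delta u|)$, which is the first term of $E$. Since
$k\ge1$ and $\dot k=-(2M+1/t)k$,
\begin{equation}\label{eq:quadratic}
\begin{aligned}
E+\frac{\mathrm d}{\mathrm dt}\Bigl[\frac{k-1}{2}|\delta x|^2\Bigr]
&\le\frac{\dot k}2|\delta x|^2+kM|\delta x|\bigl(|\delta x|+|\delta u|\bigr)
+\frac{M_{f,uu}}2|\delta u|^2\\
&=-\frac{k}{2t}\bigl(|\delta x|-Mt|\delta u|\bigr)^2
+\frac{M^2tk+M_{f,uu}}{2}|\delta u|^2
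\le\frac K2|\delta u|^2.
\end{aligned}
\end{equation}

\smallskip\noindent
\textit{Step 3: Integration.}
The sum of \eqref{eq:linear} and \eqref{eq:quadratic} is
\begin{equation}\label{eq:sum}
f_t(\bar x_t,\bar u_t)-f_t(x'_t,v_t)+\dot V_t
\le a^u_t\cdot(v_t-\bar u_t)+\frac K2|\delta u_t|^2.
\end{equation}
The three states are $C^1$ and start at $x_0$, so their differences are $O(t)$ and
$V_t\to0$ as $t\downarrow0$. At the other end, $g$ is convex and $\nabla g$ is
$M$-Lipschitz, so comparison with the tangent plane of $g$ at $x_T$ gives
\[
g(\bar x_T)-g(x'_T)
\le\nabla g(x_T)\cdot(\bar x_T-x'_T)+\frac M2|\delta x_T|^2=V_T.
\]
Integrating \eqref{eq:sum} over $[\varepsilon,T]$ and letting
$\varepsilon\downarrow0$ proves \eqref{eq:three}.
\end{proof}

\begin{remark}
The special cases $\bar u=u$ and $v=u$ of \eqref{eq:three} say that, for all
$u,v\in\cU$,
\begin{equation}\label{eq:sandwich}
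0\le J^0(v)-J^0(u)+\int_0^T a^u_t\cdot(v_t-u_t)\dd t\le\frac K2\|v-u\|_{L^2}^2.
\end{equation}
Relative convexity and relative smoothness are therefore consequences of
Lemma~\ref{lem:three}. So is the first variation formula, on replacing $v$ by
$u+\varepsilon(v-u)$. In \cite{feng2026} the last two statements are proved without
Assumption~\ref{ass:convex}. We do not recover that generality, which the rate
theorem does not need.
\end{remark}

\section{Convergence Rates}\label{sec:rates}

The step size condition in \cite{feng2026} refers to a constant $L$ such that
\begin{equation}\label{eq:RS}
J^\tau(v)-J^\tau(u)\le-\int_0^T\nabla_u\cH^\tau_t(x_t,p_t,u_t)\cdot(v_t-u_t)\dd t
+L\,\cD_h(v\mid u)
\end{equation}
for all $u,v\in\cU$, where $x$ and $p$ belong to $u$. By \eqref{eq:sandwich} and
Assumption~\ref{ass:h}, one such constant is $\tau+K/\sigma_h$. We prove the rates
for this value, and then observe that any other will do.

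\begin{theorem}[Convergence rates]\label{thm:rates}
Let Assumptions~\ref{ass:reg},~\ref{ass:h} and~\ref{ass:convex} hold. Let
$L=\tau+K/\sigma_h$, or let $L\ge\tau$ be any other constant for which
\eqref{eq:RS} holds. Run Algorithm~\ref{alg:md} with $\lambda\ge L$, and put
$q:=1-\tau/\lambda$. Then
\begin{equation}\label{eq:rate}
J^\tau(u^n)-J^\tau(v)\le\frac{\lambda q^n}{1+q+\dots+q^{n-1}}\,\cD_h(v\mid u^0),
\qquad v\in\cU,\quad n\ge1.
\end{equation}
In particular, the following hold for all $n\ge1$.
\begin{itemize}
\item[(i)] For $\tau=0$ and every $v\in\cU$,
\[
J^0(u^n)-J^0(v)\le\frac\lambda n\,\cD_h(v\mid u^0).
\]
\item[(ii)] For $\tau>0$ and every minimizer $u^*$ of $J^\tau$ in $\cU$,
\[
0\le J^\tau(u^n)-J^\tau(u^*)
\le\lambda\Bigl(1-\frac\tau\lambda\Bigr)^{n}\cD_h(u^*\mid u^0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: One iteration.}
Let $L=\tau+K/\sigma_h$, and write $u=u^n$ and $\bar u=u^{n+1}$. Since
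$K\le(\lambda-\tau)\sigma_h$, Lemma~\ref{lem:three} and Assumption~\ref{ass:h} give
\begin{equation}\label{eq:descent}
J^0(\bar u)-J^0(v)\le\int_0^T a^u_t\cdot(v_t-\bar u_t)\dd t
+(\lambda-\tau)\cD_h(\bar u\mid u).
\end{equation}
When \eqref{eq:mirror} is added, the right side of \eqref{eq:descent} cancels and
we are left with
\begin{equation}\label{eq:one-step}
J^\tau(u^{n+1})-J^\tau(v)+\lambda\cD_h(v\mid u^{n+1})
\le(\lambda-\tau)\cD_h(v\mid u^n),\qquad v\in\cU.
\end{equation}
The choice $v=u^n$ shows that $J^\tau(u^n)$ is nonincreasing in $n$.

\smallskip\noindent
\textit{Step 2: Induction.}
Fix $v$ and set $e_n:=J^\tau(u^n)-J^\tau(v)$ and $d_n:=\lambda\cD_h(v\mid u^n)$.
Let $s_0:=0$ and $s_{n+1}:=1+qs_n$, so that $s_n=1+q+\dots+q^{n-1}$. From $q\ge0$,
$e_{n+1}\le e_n$ and \eqref{eq:one-step},
\[
s_{n+1}e_{n+1}+d_{n+1}=qs_ne_{n+1}+(e_{n+1}+d_{n+1})\le q\,(s_ne_n+d_n).
\]
Hence $s_ne_n\le s_ne_n+d_n\le q^nd_0$, which is \eqref{eq:rate}. For (i) note
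that $q=1$ and $s_n=n$. For (ii) use $s_n\ge1$.

\smallskip\noindent
\textit{Step 3: Other values of $L$.}
The value of $L$ mattered only for $q\ge0$ and for \eqref{eq:descent}. Suppose
that $\lambda\ge L\ge\tau$ and that \eqref{eq:RS} holds. Cancelling the regularizer
in \eqref{eq:RS} gives
\[
J^0(\bar u)-J^0(u)\le\int_0^T a^u_t\cdot(u_t-\bar u_t)\dd t
+(\lambda-\tau)\cD_h(\bar u\mid u).
\]
Adding the left inequality of \eqref{eq:sandwich}, we obtain \eqref{eq:descent}
again.
\end{proof}

Theorem~\ref{thm:rates} contains \cite[Theorem~5]{feng2026}, where the exponent in
(ii) is $n-1$. The requirement $L\ge\tau$ loses nothing. It follows from
\eqref{eq:RS} and \eqref{eq:sandwich} unless $U$ is a single point, and in that
case all terms in (i) and (ii) vanish.

\begin{remark}
The explicit constant of Feng and Lu is covered without any appeal to their proof
of \eqref{eq:RS}. It equals $\tau+C_H(C_x+C_p+1)/\sigma_h$, where
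\begin{gather*}
M_P=M(1+T)e^{MT},\qquad C_x=MTe^{MT},\qquad
C_p=Me^{MT}\bigl(C_x+(M_P+1)(C_x+1)T\bigr),\\
C_H=\max\bigl\{M(M_P+1),\ M_PM_{b,uu}+M_{f,uu}\bigr\}.
\end{gather*}
From $e^{-MT}\ge1-MT$ we get $C_x+1\ge e^{MT}$, and so
$C_p\ge C_x(C_x+1)\ge MTe^{2MT}$. Also $C_H\ge M_{f,uu}$ and $C_H\ge M(M+1)$.
Therefore
\[
K=M_{f,uu}+M(M+1)\cdot MTe^{2MT}\le C_H(1+C_p)<C_H(C_x+C_p+1),
\]
and their constant exceeds $\tau+K/\sigma_h$.
\end{remark}

\section{A Linear-Quadratic Example}\label{sec:example}

The first experiment in \cite[Section~9]{feng2026} takes $T=1$, $U=\R$,
$\lambda=30$ and
\[
b(x,u)=x+u,\qquad f(x,u)=\tfrac12x^2,\qquad g(x)=\tfrac12x^2,\qquad
h(u)=\tfrac12u^2.
\]
These data fall outside the hypotheses of that paper, because $f$ and $g$ are not
Lipschitz and $b(0,u)$ is unbounded. They do satisfy
Assumptions~\ref{ass:reg}--\ref{ass:convex}, with $M=\sigma_h=1$ and
$M_{b,uu}=M_{f,uu}=0$, and \eqref{eq:K} gives $K=2e^2<15$. Thus
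Theorem~\ref{thm:rates} applies with the step size of the experiment whenever
$0<\tau\le15$, and the optimal control $u^*$ satisfies
\[
J^\tau(u^n)-J^\tau(u^*)\le15\Bigl(1-\frac{\tau}{30}\Bigr)^n\|u^*-u^0\|_{L^2}^2,
\qquad n\ge1.
\]
For this range of $\tau$, this proves the geometric convergence that is observed
numerically there.

\appendix

\section{Continuity of the Gradients}\label{sec:app}

Assumption~\ref{ass:reg} makes $b$ and $f$ continuous in time, and we check that
their gradients are too. Let $\varphi\in\{b,f\}$, $z,z'\in\R^d\times U$ and
$0<\varepsilon\le1$. Splitting the increment as in \eqref{eq:split}, which uses
only Assumption~\ref{ass:reg}(3), gives
\[
\Bigl|\frac{\varphi_t(z+\varepsilon(z'-z))-\varphi_t(z)}{\varepsilon}
-\nabla\varphi_t(z)(z'-z)\Bigr|
\le(2M+M_{\varphi,uu})\,\varepsilon\,|z'-z|^2.
\]
For fixed $z'$, the map $(t,z)\mapsto\nabla\varphi_t(z)(z'-z)$ is thus a locally
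uniform limit of continuous maps. Subtracting two such maps shows that
$(t,z)\mapsto\nabla\varphi_t(z)(z'-z'')$ is continuous for all
$z',z''\in\R^d\times U$. The vectors $z'-z''$ span $\R^d\times W$, where $W$ is the
span of $U-U$. If $W=\R^m$, this proves the claim. Otherwise we replace the
$u$-gradients of $b$ and $f$ by their projections onto $W$. This changes neither
the algorithm nor any of the inequalities above, since these gradients act only on
differences of points of $U$.

\begin{thebibliography}{10}

\bibitem{bauschke2017}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle.
A descent lemma beyond Lipschitz gradient continuity: first-order methods
revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem{chen1993}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman
functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

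\bibitem{chernousko1982}
F.~L. Chernousko and A.~A. Lyubushin.
Method of successive approximations for solution of optimal control problems.
\emph{Optimal Control Applications and Methods}, 3(2):101--114, 1982.

\bibitem{feng2026}
Y.~Feng and J.~Lu.
Mirror descent for deterministic optimal control.
\emph{arXiv preprint arXiv:2605.02653}, 2026.

\bibitem{frikha2026}
N.~Frikha and A.~Haouas.
A stochastic mirror descent algorithm for mean-field control problems.
\emph{arXiv preprint arXiv:2610.32303}, 2026.

\bibitem{kerimkulov2025}
B.~Kerimkulov, D.~\v{S}i\v{s}ka, {\L}.~Szpruch, and Y.~Zhang.
Mirror descent for stochastic control problems with measure-valued controls.
\emph{Stochastic Processes and their Applications}, article 104765, 2025.

\bibitem{konnov1999}
A.~I. Konnov and V.~F. Krotov.
On global methods for the successive improvement of control processes.
\emph{Automation and Remote Control}, 60(10):1427--1436, 1999.

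\bibitem{krotov1996}
V.~F. Krotov.
\emph{Global Methods in Optimal Control Theory}.
Marcel Dekker, New York, 1996.

\bibitem{lu2018}
H.~Lu, R.~M. Freund, and Y.~Nesterov.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem{mangasarian1966}
O.~L. Mangasarian.
Sufficient conditions for the optimal control of nonlinear systems.
\emph{SIAM Journal on Control}, 4(1):139--152, 1966.

\end{thebibliography}

\end{document}
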